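# A Little Slack Goes a Long Way: Sortition with Quotas Under Every Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benadè, Gölz, and Procaccia showed that stratifying a sortition panel barely increases the variance of any hidden group's representation. We seek the same reassurance for all hidden groups jointly, and for overlapping quotas. Call a lottery *$c$-safe* if, under every convex loss of the representation errors, it does at least as well as uniform sampling with errors magnified by $c$. Drawing one agent from each of $k$ equal strata is not harmless in this sense: its best factor tends to $e/(e-1)$ as the strata grow in number and size.

Our main result is that slack in the quotas removes nearly all harm. Consider a panel of $2\le k\le n/2$ out of $n$ agents, where $k$ divides $n$ or $n\ge k^2/4$. For any $d$ stratifications and any $\varepsilon\in(0,1]$, we construct a $(1+\varepsilon)$-safe lottery, with exactly equal selection probabilities, that always meets every quota within $O(\sqrt d\,\log k/\varepsilon)$ seats. For small $\varepsilon$ and $k\ge d/\varepsilon^2$, some populations require $\Omega(\sqrt d/\varepsilon)$ seats of slack. Both bounds extend to arbitrary systems of known groups, where they match in the worst case up to logarithmic factors.

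## 1 INTRODUCTION

What does a citizens' panel give up when it is selected with quotas? A uniformly random panel resembles the population even in respects that nobody thought to measure. Quotas improve the resemblance for a few visible groups. To do so, they correlate the fates of different citizens, and other groups might pay for these correlations.

Benadè, Gölz, and Procaccia [2] gave an encouraging answer. Suppose that $n$ agents are partitioned into strata, each entitled to at least one of the $k$ seats. Under their *block rounding* scheme, the number of seats of any hidden group has at most $\frac{n-1}{n-k}$ times the variance that it has under uniform sampling.

This guarantee has two limits. It covers a single partition, whereas organizers impose quotas on gender, age, region, and education at the same time [7]. More fundamentally, it covers the variance of one group at a time. A panel votes on many questions, and we may care about the worst-represented opinion, or about the small probability of a gross distortion. Variances say little about either: a lottery can match uniform sampling in the variance of every group and still be far worse for the worst-represented group (Example 2.3).

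Nor is it clear which measure of misrepresentation should replace the variance. The right measure depends on an agenda that may be unknown when the panel is drawn. Our goal is therefore to

> *determine how tightly overlapping quotas can be enforced by a single lottery that is nearly as good as uniform sampling under every convex measure of misrepresentation.*

### 1.1 Our Approach and Results

We compare lotteries in the multivariate convex order. A lottery is *$c$-safe* if every convex function of its errors has an expectation no larger than under uniform sampling with errors multiplied by $c$. This one property transfers bounds on variances, exponential moments, and expected maximum errors from uniform sampling to the lottery.

We first show that ordinary stratification has a real cost. For $k$ equal strata with one seat each, we compute the best safety factor exactly. It is at most $2$, and it tends to $e/(e-1)\approx1.58$ as $k$ and $n/k$ grow.

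Our main result brings the factor down to $1+\varepsilon$, for any family of $m$ known groups. Every panel of our lottery gives each known group its proportional share up to
$$O\!\left(\frac{\gamma}{\varepsilon}\log\frac{km}{\varepsilon}\right)$$
seats plus a rounding term, where $\gamma$ is the factorization norm of the family. The rounding term vanishes if $k$ divides $n$, and is at most one seat if $n\ge k^2/4$. In these cases, $d$ overlapping stratifications can be met within $O(\sqrt d\log k/\varepsilon)$ seats, however many strata they have.

The idea is to grow many *shadow panels* alongside the real one. Viewed alone, each shadow panel is uniformly random, apart from a fixed division of the agents into blocks. The shadows are coupled so tightly that their average is exactly the real panel, shrunk slightly toward its mean. Safety then follows from Jensen's inequality. Meanwhile, each shadow imitates the demographic totals of another random panel, and the errors of these other panels cancel exactly. So each shadow is as unbalanced as a random panel must be, but their average is balanced.

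Finally, we prove a lower bound for all lotteries. For small $\varepsilon$, large enough $k$, and any given set of membership patterns, some population requires slack of order $\Delta/\varepsilon$. Here $\Delta$ is the determinant lower bound of the patterns, which is within a logarithmic factor of their factorization norm. For $d$ stratifications, this gives $\Omega(\sqrt d/\varepsilon)$.

### 1.2 Related Work

Algorithms for sortition with overlapping quotas optimize selection probabilities [7] or entropy [3]. In statistics, the cube method [4] and the Gram–Schmidt walk design [11] balance many covariates, the latter with variance and subgaussian guarantees for unobserved outcomes. Bansal [1] combines hard rounding guarantees with Bernstein-type concentration, up to constants. These results do not compare a lottery with uniform sampling under all convex losses.

Convex-order comparisons of sampling schemes go back to Hoeffding [12]. Goldstein, Rinott, and Scarsini [9] obtain such comparisons between stratifications, for a single estimator and under additional assumptions.

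The closest result is due to Ercan [6], who builds on the resolution of the Komlós conjecture by Guo, Fang, and Lu [10]. He constructs random signings of unit vectors that have discrepancy $O(\varepsilon^{-1/2})$ and are dominated in convex order by $(1+\varepsilon)\sqrt{\pi/2}$ times a standard Gaussian vector. His discrepancy bound is smaller than ours, but a Gaussian benchmark is weak for small samples. Dominating the indicator of an event of small probability $p$ takes a Gaussian with variance of order $1/\log(1/p)$, rather than $p$. His sampling theorem [6, Theorem 1.6] gives constant discrepancy with a variance factor of $5.569$ relative to independent draws. Our benchmark is the uniform panel itself, and our factor tends to one.

Smirnov and Vershynin [19] start from a uniform sample and replace at most $\varepsilon k+2\sqrt k$ of its members in expectation. When $n/k$ is a power of two and each agent lies in at most $d$ groups, they obtain slack $O(\sqrt d\,(\varepsilon^{-1}\log(n/k)+\log k))$. Safety implies closeness of this kind, which is how we prove our lower bound. Closeness does not imply safety, since the replaced seats could all go to one hidden group.

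We borrow the idea of keeping a running sum in a stationary distribution from Liu, Sah, and Sawhney [14], and that of doing so by rejecting a few steps from Smirnov and Vershynin [18]. Our noise is calibrated as in differential privacy [5], where the use of factorizations is standard [16, 17]. To our knowledge, the coupling of shadow panels is new.

## 2 PRELIMINARIES

Let $N=[n]$ be the population, let $2\le k\le n/2$, and set $p:=k/n$. A *panel* is a set $S\subseteq N$ of size $k$, and a *lottery* $\mathcal A$ is a random panel. The uniform lottery is $\mathcal U$. The *error vector* of a panel is $D_S:=\mathbf 1_S-p\mathbf 1\in\mathbb R^N$. We write $v(M):=\sum_{x\in M}v_x$, so that $D_S(M)=|S\cap M|-p|M|$ is the overrepresentation of the group $M$.

For random vectors with finitely many values, write $\xi\preceq\xi'$ if $\mathbb E f(\xi)\le\mathbb E f(\xi')$ for every real-valued convex function $f$.

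**Definition 2.1.** A lottery $\mathcal A$ is *$c$-safe* if $D_{\mathcal A}\preceq c\,D_{\mathcal U}$. It has *slack* $b$ for a family $\mathcal F$ of groups if $|D_S(F)|\le b$ for every $F\in\mathcal F$ and every panel $S$ in its support.

Different choices of $f$ give different guarantees for a $c$-safe lottery.

- Linear functions show that every agent is selected with probability exactly $p$.
- Squares show that $\mathrm{Var}\,|\mathcal A\cap M|\le c^2\,\mathrm{Var}\,|\mathcal U\cap M|$ for every $M$.
- For every family $\mathcal M$ of hidden groups, $\mathbb E\max_{M\in\mathcal M}|D_{\mathcal A}(M)|\le c\,\mathbb E\max_{M\in\mathcal M}|D_{\mathcal U}(M)|$.
- Sampling without replacement has exponential moments no larger than sampling with replacement [12, Theorem 4]. So, for a group $M$ with population share $u$ and $0<x\le 1-u$, the Chernoff argument gives $\mathbb P[D_{\mathcal A}(M)\ge cxk]\le e^{-k\,\mathrm{KL}(u+x\,\|\,u)}$.

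We will use two elementary facts.

**LEMMA 2.2.** *Let $\xi'$ have mean zero.*

*(a) If $\xi_1,\dots,\xi_L$ are jointly distributed and $\xi_i\preceq\xi'$ for each $i$, then every fixed convex combination of $0,\xi_1,\dots,\xi_L$ is $\preceq\xi'$.*

*(b) Let $\xi$ have mean zero and let $c\ge1$. If $\mathbb Ef(\xi)\le c\,\mathbb Ef(\xi')$ for all nonnegative convex $f$, then $\xi/c\preceq\xi'$.*

PROOF. Part (a) is Jensen's inequality. For (b), subtracting an affine function from $f$ changes $\mathbb Ef(\xi/c)$ and $\mathbb Ef(\xi')$ equally. We may therefore assume $f\ge0$ and $f(0)=0$, in which case $f(\xi/c)\le f(\xi)/c$. □

Benadè et al. [2, Example 5.3] observe that a non-uniform lottery can have the same variances as $\mathcal U$. Such a lottery may be far from safe.

*Example 2.3.* Let the agents be the $n=k^2-k+1$ points of a projective plane of order $k-1$, and let $\mathcal A$ be a uniformly random line. Each agent is selected with probability $p$, and each pair with probability $1/n=\frac{k(k-1)}{n(n-1)}$. Hence every group has the same variance as under $\mathcal U$.

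Now let $\mathcal M$ consist of the $n$ lines. Then $\max_{M\in\mathcal M}D_{\mathcal A}(M)=k-k^2/n\ge k-2$. Under uniform sampling, $\mathbb E\,e^{|\mathcal U\cap M|}\le e^{(e-1)k^2/n}\le e^3$, so the expected maximum is at most $\ln n+3$. Thus $\mathcal A$ is $c$-safe only if $c=\Omega(k/\log k)$.

Finally, let $\mathcal F=\{F_1,\dots,F_m\}$ be a family of nonempty known groups. Its *factorization norm* $\gamma(\mathcal F)$ is the $\gamma_2$ norm of its incidence matrix [16]. This is the least $\gamma$ for which there are Euclidean vectors $a_j$ and $c_x$ with
$$\|a_j\|\le1,\qquad\|c_x\|\le\gamma,\qquad\langle a_j,c_x\rangle=\mathbf 1[x\in F_j].\tag{1}$$
If each agent lies in at most $d$ groups, then $\gamma(\mathcal F)\le\sqrt d$: let the $a_j$ be the standard basis vectors and $c_x$ the membership vector of $x$.

## 3 WARMING UP WITH A SINGLE STRATIFICATION

We begin with a case that involves neither overlaps nor rounding.

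**PROPOSITION 3.1.** *Let $n=ks$, and let $\mathcal A$ draw one agent uniformly and independently from each of $k$ strata of size $s$. The least $c$ for which $\mathcal A$ is $c$-safe is*
$$\frac1{1-\omega},\qquad\text{where}\quad\omega:=\prod_{j=1}^{s-1}\Big(1-\frac{k}{n-j}\Big).$$
*This number is at most $2$, and it tends to $e/(e-1)$ as $k,s\to\infty$.*

PROOF. The uniform panel misses a given stratum with probability $(1-1/s)\omega$. Couple the two lotteries as follows. In each stratum, $\mathcal A$ takes a random member of $\mathcal U$ if there is one, and a random agent otherwise.

The joint distribution is invariant under permutations within strata, and these act transitively on the possible values of $\mathcal A$. Thus $\mathcal A$ has the right distribution, and it is independent of the number of seats that $\mathcal U$ gives to each stratum. Conditioned on $\mathcal A$, each member of $\mathcal A$ therefore belongs to $\mathcal U$ with probability $1-(1-1/s)\omega$. Since each stratum has one expected seat in $\mathcal U$, every other agent belongs to $\mathcal U$ with probability $\omega/s$. In other words,
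$$\mathbb E[D_{\mathcal U}\mid\mathcal A]=(1-\omega)D_{\mathcal A},$$
and safety follows from Jensen's inequality.

For the converse, let $f(v)$ be the maximum of $v(M)$ over all groups $M$ with one agent in each stratum. Then $f(D_{\mathcal A})=k(1-1/s)$, whereas $\mathbb Ef(cD_{\mathcal U})=c\,k(1-1/s)(1-\omega)$.

Finally, $\big(1-\frac{k}{(k-1)s}\big)^{s-1}\le\omega\le(1-\frac1s)^{s-1}\le\frac12$, which gives the last two claims. □

When $k$ divides $n$, block rounding is a mixture of such lotteries: shuffle each stratum, line up the agents, and draw one from each block of $n/k$ consecutive positions. It is therefore $2$-safe.

The proof suggests how to do better. We need a coupling in which a uniform panel contains almost all of our panel, while everyone else appears in it at the same small rate.

## 4 MAIN RESULT: SAFE LOTTERIES WITH OVERLAPPING QUOTAS

We first construct such a coupling for a lottery with one seat per block. Choosing the blocks at random will then turn the benchmark into the uniform lottery.

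Throughout Sections 4.1 and 4.2, fix $\varepsilon\in(0,1]$ and a partition of the agents into nonempty *blocks* $N_1,\dots,N_k$. Also fix vectors $a_1,\dots,a_m$ of norm at most one in a Euclidean space, and a map $\varphi$ from agents to this space with $\|\varphi(x)-\varphi(y)\|\le1$ for all $x,y$.

A *transversal* $X=(X_1,\dots,X_k)$ has one agent from each block. Let $Y$ be a uniformly random transversal, and let $\mu:=\mathbb E\mathbf 1_Y$. With $\Phi u:=\sum_xu_x\varphi(x)$, the *imbalance* of $X$ is $\max_j|\langle a_j,\Phi(\mathbf 1_X-\mu)\rangle|$.

Our parameters are
$$h:=\lceil3/\varepsilon\rceil,\quad\theta:=\frac1h,\quad\eta:=\frac\theta2,\quad\lambda:=2\ln(23kmh),\quad\sigma:=\frac{16\sqrt\lambda}{\eta},\quad\zeta:=8(k+m\sigma)e^{-2\lambda}.$$
Since $2k\zeta/\theta\le528(kmh)^2\sqrt\lambda\,e^{-2\lambda}\le\sqrt\lambda\,e^{-\lambda}$, they satisfy
$$2k\zeta\le\theta\le\tfrac13.\tag{2}$$

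### 4.1 Swaps and Ledgers

Consider a block of size $s$ whose seat is held by an agent $z$, together with a vector $w$, which we call the *ledger*. We want to pass the seat to a nearly uniform agent, record the change of features in the ledger, and keep the ledger Gaussian.

Let $\rho$ be the density of $\mathcal N(0,\sigma^2I)$, and set
$$\ell(w,v):=\ln\frac{\rho(w)}{\rho(w+v)}=\frac{\langle w,v\rangle+\|v\|^2/2}{\sigma^2}.$$
Let $\chi$ be the even function that equals $1$ on $[0,\eta/4]$, equals $0$ on $[\eta/2,\infty)$, and is linear in between. Define
$$\alpha(w,v):=\chi(\ell(w,v))\min\{1,e^{-\ell(w,v)}\},\qquad\beta(w,v):=1-\max\{\chi(\ell(w,v)),\chi(\ell(w,-v))\}.$$
Both are nonnegative, and $\alpha+\beta\le1$.

A *swap step* from $(w,z)$ proposes a uniformly random agent $y$ of the block and sets $v:=\varphi(y)-\varphi(z)$. It then does one of three things:

- With probability $\alpha(w,v)$, it moves to $(w+v,y)$. This is a *recorded* swap.
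- With probability $\beta(w,v)$, it moves to $(w,y)$. This is an *unrecorded* swap.
- Otherwise, it stays at $(w,z)$.

Let $\pi(y\mid w,z)$ be the probability that $y$ holds the seat afterward.

**LEMMA 4.1.**

*(a) The swap step preserves the product of $\rho$ and the uniform distribution on the block.*

*(b) For all $w,z,y$, we have $\frac{1-\eta}s\le\pi(y\mid w,z)\le\frac1s+\eta\,\mathbf 1[y=z]$.*

*(c) If $W\sim\rho$ and $\|v\|\le1$, then $\mathbb E\,\beta(W,v)\le2e^{-2\lambda}$.*

PROOF. Since $\ell(w+v,-v)=-\ell(w,v)$,
$$\rho(w)\,\alpha(w,v)=\chi(\ell(w,v))\min\{\rho(w),\rho(w+v)\}=\rho(w+v)\,\alpha(w+v,-v).$$
Moreover, $\beta(w,v)=\beta(w,-v)$. Both kinds of swap thus satisfy detailed balance, which gives (a).

For (b), it suffices to show $\alpha+\beta\ge1-\eta$. Wherever $\chi(\ell)>0$, we have $e^{-\ell}\ge1-\eta/2$, so $\alpha(w,v)\ge\chi(\ell(w,v))-\eta/2$. Next, $|\ell(w,v)+\ell(w,-v)|\le1/\sigma^2$, and $\chi$ is even and $(4/\eta)$-Lipschitz. The two values of $\chi$ in the definition of $\beta$ therefore differ by at most $4/(\eta\sigma^2)\le\eta/2$. Hence $\beta(w,v)\ge1-\chi(\ell(w,v))-\eta/2$.

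For (c), note that $1/(2\sigma^2)\le\eta/8$. So $\beta(W,v)>0$ requires $|\langle W,v\rangle|>\eta\sigma^2/8$, which has probability at most $2e^{-\eta^2\sigma^2/128}=2e^{-2\lambda}$. □

### 4.2 Shadow Sampling

Let $L$ be $h$ times the least common multiple of the block sizes. We build a transversal $X$ together with $L$ *shadows* $Y^1,\dots,Y^L$. Shadow $i$ starts with an independent ledger $W_0^i\sim\rho$. For $t=1,\dots,k$, with $s:=|N_t|$, we fill seat $t$ as follows.

1. Draw *placeholders* $(Z^1_t,\dots,Z_t^L)$, independently of the past, uniformly among the sequences that contain each agent of $N_t$ exactly $L/s$ times.
2. Let $\pi^i:=\pi(\cdot\mid W^i_{t-1},Z^i_t)$ and $\bar\pi:=\frac1L\sum_i\pi^i$. For $y\in N_t$, set
$$\nu(y):=\frac{\bar\pi(y)-\theta/s}{1-\theta},\qquad\psi^i(y):=\frac1s+\frac{\pi^i(y)-\bar\pi(y)}{\theta}.$$
3. Draw $X_t\sim\nu$.
4. Draw $(Y^1_t,\dots,Y^L_t)$ jointly, so that $Y^i_t=y$ with probability
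$$Q(i,y):=(1-\theta)\mathbf 1[y=X_t]+\theta\,\psi^i(y),$$
and so that each agent $y$ is always chosen by exactly $\sum_iQ(i,y)$ shadows.
5. For each $i$, complete a swap step from $(W^i_{t-1},Z^i_t)$, conditioned on the new holder being $Y^i_t$. Call the new ledger $W^i_t$.

Let us check that these steps are well defined. Each agent is the placeholder of a $1/s$ fraction of the shadows, so Lemma 4.1(b) gives
$$\frac{1-\eta}s\le\bar\pi(y)\le\frac{1+\eta}s.$$
It follows that $0\le\nu(y)\le2/s$ and $\psi^i(y)\ge\frac1s-\frac{2\eta}{\theta s}=0$. Both $\nu$ and $\psi^i$ sum to one.

The matrix $Q$ thus has row sums $1$. Its column sums are the integers $(1-\theta)L\,\mathbf 1[y=X_t]+\theta L/s$. By integrality of the transportation polytope, $Q$ is a convex combination of $0/1$ matrices with the same row and column sums. Step 4 samples one of them.

**LEMMA 4.2.** *For all $i$ and $t$, the variables $Y_1^i,\dots,Y^i_t,W^i_t$ are independent, each $Y^i_u$ is uniform on its block, and $W^i_t\sim\rho$. Moreover, in every outcome,*
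$$(1-\theta)(\mathbf 1_X-\mu)=\frac1L\sum_{i=1}^L(\mathbf 1_{Y^i}-\mu).\tag{3}$$
*In particular, $\mathbb E\mathbf 1_X=\mu$.*

PROOF. Let $\mathcal G_t$ denote everything drawn before Step 3 of round $t$. Averaging over $X_t$,
$$\mathbb P[Y^i_t=y\mid\mathcal G_t]=(1-\theta)\nu(y)+\theta\psi^i(y)=\pi^i(y).\tag{4}$$
Hence, given $\mathcal G_t$, the pair $(W^i_t,Y^i_t)$ results from an ordinary swap step.

By induction, $(W^i_{t-1},Z^i_t)$ has the product distribution of Lemma 4.1(a) and is independent of $Y^i_1,\dots,Y^i_{t-1}$. The same then holds for $(W^i_t,Y^i_t)$. Equation (3) restates the column sums of $Q$. □

Equation (3) is the source of safety. We now show that $X$ is also very likely to be balanced, even if we condition on the selection of any one agent. Let $R:=2\sigma\sqrt\lambda=64h\lambda$, and call $X$ *bad* if its imbalance exceeds $4R+2$.

**LEMMA 4.3.** *For all $t$ and $y\in N_t$, we have $\mathbb P[X\text{ is bad and }X_t=y]\le\zeta/|N_t|$.*

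PROOF. Let $J^i$ be the number of unrecorded swaps of shadow $i$. The placeholders satisfy $\frac1L\sum_i\mathbf 1_{Z^i}=\mu$, so Eq. (3) gives
$$(1-\theta)\Phi(\mathbf 1_X-\mu)=\frac1L\sum_i\sum_{u=1}^k\big(\varphi(Y^i_u)-\varphi(Z^i_u)\big)=\frac1L\sum_i\big(W^i_k-W^i_0+E^i\big),$$
where $E^i$ collects the unrecorded changes and $\|E^i\|\le J^i$. Define
$$\Xi^i:=J^i+\sum_{j=1}^m\Big[\big(|\langle a_j,W^i_0\rangle|-R\big)_++\big(|\langle a_j,W^i_k\rangle|-R\big)_+\Big].$$
The imbalance of $X$ is at most $2\big(2R+\frac1L\sum_i\Xi^i\big)$. If $X$ is bad, then $\frac1L\sum_i\Xi^i>1$. Writing $s:=|N_t|$, it therefore suffices to prove
$$\mathbb E\big[\Xi^i\,\mathbf 1[X_t=y]\big]\le\zeta/s\qquad\text{for each }i.\tag{5}$$

By Lemmas 4.1(c) and 4.2, each round has an unrecorded swap with probability at most $2e^{-2\lambda}$. Each of the $2m$ Gaussian terms has expectation at most $\sigma e^{-R^2/(2\sigma^2)}=\sigma e^{-2\lambda}$. These bounds sum to $\zeta/4$, so $\mathbb E\,\Xi^i\le\zeta/4$.

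Next, restrict to the event $Y^i_t=y$. This multiplies each of the individual bounds by at most $2/s$, for the following reasons.

- For terms determined before round $t$, average Lemma 4.1(b) over the placeholder. The event has conditional probability at most $(1+\eta)/s$.
- An unrecorded swap to $y$ in round $t$ has probability $\frac1s\,\mathbb E\,\beta\big(W^i_{t-1},\varphi(y)-\varphi(Z^i_t)\big)\le\frac1s\cdot2e^{-2\lambda}$.
- The remaining terms depend on the past only through $W^i_t$, which is independent of $Y^i_t$.

Thus $\mathbb E\big[\Xi^i\,\mathbf 1[Y^i_t=y]\big]\le\zeta/(2s)$.

It remains to treat the outcomes where $X_t=y$ but $Y^i_t=y'\ne y$. By Eq. (4),
$$\mathbb P[X_t=y,\ Y^i_t=y'\mid\mathcal G_t]=\nu(y)\,\theta\psi^i(y')\le\frac2s\,\mathbb P[Y^i_t=y'\mid\mathcal G_t].$$
Given $\mathcal G_t$ and $Y^i_t$, the variable $\Xi^i$ is independent of $X_t$. Indeed, Step 5 does not use $X_t$, and in each later round, conditioned on the entire past, shadow $i$ makes an ordinary swap step from a uniform placeholder. These outcomes therefore contribute at most $\frac2s\,\mathbb E\,\Xi^i\le\zeta/(2s)$, which proves Eq. (5). □

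Discarding bad outcomes would slightly distort the selection probabilities. We restore them exactly by occasionally taking one seat from a bad outcome.

**PROPOSITION 4.4.** *There is a random transversal $X^*$ such that*
$$\mathbf 1_{X^*}-\mu\preceq(1+\varepsilon)(\mathbf 1_Y-\mu)$$
*and whose imbalance is always at most $4R+3=O(\varepsilon^{-1}\log(km/\varepsilon))$.*

PROOF. Let $\delta:=\mathbb P[X\text{ is bad}]$ and $g_t(y):=\mathbb P[X\text{ is bad and }X_t=y]$. By Lemma 4.3, $\delta=\sum_yg_t(y)\le\zeta$, so $k\delta\le1/6$ by Eq. (2). Write $X[t\to y]$ for $X$ with seat $t$ given to $y$.

Draw $X'$ from the distribution of $X$ conditioned on not being bad. Independently, choose each pair $(t,y)$ with probability $g_t(y)$, and choose no pair with the remaining probability $1-k\delta$. Return $X^*:=X'[t\to y]$ if a pair was chosen, and $X^*:=X'$ otherwise.

Changing one seat increases the imbalance by at most one. The selection probabilities are exact, since
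$$\mathbb P[X^*_t=y]=(1-\delta)\,\frac{1/|N_t|-g_t(y)}{1-\delta}+g_t(y)=\frac1{|N_t|}.$$

Now let $f\ge0$ be convex, and set $\bar f:=\mathbb Ef(\mathbf 1_Y-\mu)$ and $f_t(y):=\mathbb Ef(\mathbf 1_{Y[t\to y]}-\mu)$. By Lemma 4.2 and Jensen's inequality,
$$\mathbb Ef\big((1-\theta)(\mathbf 1_X-\mu)\big)\le\bar f.$$
Similarly, $(1-\theta)(\mathbf 1_{X[t\to y]}-\mu)$ is the average of $\mathbf 1_{Y^i[t\to y']}-\mu$ over a uniform index $i$ and an agent $y'$ who equals $y$ with probability $1-\theta$ and is otherwise uniform on $N_t$. Hence
$$\mathbb Ef\big((1-\theta)(\mathbf 1_{X[t\to y]}-\mu)\big)\le(1-\theta)f_t(y)+\theta\bar f.$$
The right-hand side averages to $\bar f$ over $y\in N_t$.

Because $f\ge0$, replacing $X$ by $X'$ multiplies these bounds by at most $1/(1-\delta)$. Using $g_t(y)\le\zeta/|N_t|$ and Eq. (2), we get
$$\mathbb Ef\big((1-\theta)(\mathbf 1_{X^*}-\mu)\big)\le\frac{1-k\delta+k\zeta}{1-\delta}\,\bar f\le(1+2k\zeta)\bar f\le(1+\theta)\bar f.$$
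By Lemma 2.2(b), $\frac{1-\theta}{1+\theta}(\mathbf 1_{X^*}-\mu)\preceq\mathbf 1_Y-\mu$. Since $\frac{1+\theta}{1-\theta}\le1+3\theta\le1+\varepsilon$, Lemma 2.2(a) completes the proof. □

### 4.3 Slack Upper Bound

**THEOREM 4.5.** *Let $2\le k\le n/2$ and $r:=n\bmod k$. For every family $\mathcal F$ of $m$ nonempty groups and every $\varepsilon\in(0,1]$, there is a $(1+\varepsilon)$-safe lottery with slack*
$$C\,\frac{\gamma(\mathcal F)}{\varepsilon}\,\log\frac{km}{\varepsilon}+\frac{r(k-r)}{n}$$
*for $\mathcal F$, where $C$ is a universal constant.*

The last term is zero if $k$ divides $n$, and it never exceeds $k^2/(4n)$. Given the vectors in Eq. (1), the lottery can be sampled in expected polynomial time with exact real arithmetic; see Appendix A.

PROOF OF THEOREM 4.5. Write $n=ks+r$. Draw a uniformly random partition $\mathcal P$ of $N$ into $r$ blocks of size $s+1$ and $k-r$ blocks of size $s$. By symmetry, a uniform transversal $Y$ of this random partition is distributed as $\mathcal U$. Let $\mu_{\mathcal P}:=\mathbb E[\mathbf 1_Y\mid\mathcal P]$.

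Take vectors as in Eq. (1) with $\gamma=\gamma(\mathcal F)$. For each $\mathcal P$, apply Proposition 4.4 with $\varphi(x):=c_x/(2\gamma)$ and with $\varepsilon/2$ in place of $\varepsilon$. Let $\mathcal A$ be the resulting panel.

We first bound the slack. For every $j$,
$$D_{\mathcal A}(F_j)=2\gamma\,\langle a_j,\Phi(\mathbf 1_{\mathcal A}-\mu_{\mathcal P})\rangle+(\mu_{\mathcal P}-p\mathbf 1)(F_j).$$
Proposition 4.4 bounds the first summand. The vector $\mu_{\mathcal P}-p\mathbf 1$ sums to zero. Its negative entries lie in the larger blocks, and their absolute values total $r(s+1)p-r=r(k-r)/n$. This bounds the second summand.

For safety, let $\kappa:=1/(1+\varepsilon/2)$. Conditioned on $\mathcal P$, we have $\kappa(\mathbf 1_{\mathcal A}-\mu_{\mathcal P})\preceq\mathbf 1_Y-\mu_{\mathcal P}$. Add $\mu_{\mathcal P}-p\mathbf 1$ to both sides and average over $\mathcal P$ to obtain
$$\xi_1:=\kappa D_{\mathcal A}+(1-\kappa)(\mu_{\mathcal P}-p\mathbf 1)\preceq D_{\mathcal U}.$$

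To cancel the rounding vector, we claim that $\xi_2:=p\mathbf 1-\mu_{\mathcal P}\preceq D_{\mathcal U}$ as well. Fix one partition $\mathcal P_0$ with the given block sizes. Since $1/s\le2p\le1$, the vector $2p\mathbf 1-\mu_{\mathcal P_0}$ lies in $[0,1]^N$, and it sums to $k$. It is therefore the vector of selection probabilities of some lottery. Apply a uniformly random permutation of the agents to both $\mathcal P_0$ and this lottery. The partition becomes $\mathcal P$, the lottery becomes $\mathcal U$, and the conditional mean of $D_{\mathcal U}$ given the permutation is $\xi_2$. The claim follows from Jensen's inequality.

By Lemma 2.2(a),
$$\frac{D_{\mathcal A}}{1+\varepsilon}=\frac{\kappa}{2-\kappa}\,D_{\mathcal A}=\frac{\xi_1+(1-\kappa)\xi_2}{2-\kappa}\preceq D_{\mathcal U}.\qquad\square$$

For overlapping stratifications, the number of strata drops out of the bound.

**COROLLARY 4.6.** *Let $2\le k\le n/2$, where $k$ divides $n$ or $n\ge k^2/4$. For any $d$ partitions of $N$ and any $\varepsilon\in(0,1]$, there is a $(1+\varepsilon)$-safe lottery with slack $O(\sqrt d\log k/\varepsilon)$ for all their strata.*

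PROOF. If $\sqrt d/\varepsilon\ge k$, the uniform lottery suffices. Otherwise, in each partition, greedily merge the strata entitled to less than one seat into bundles entitled to at most two seats. All bundles but one can be made entitled to at least one seat, so $m\le d(k+1)$ groups remain.

These groups have $\gamma\le\sqrt d$, and $\log(km/\varepsilon)=O(\log k)$. Apply Theorem 4.5. If a bundle is met with slack $b$, then each stratum inside it is met with slack $b+2$. □

Like Corollary 4.3 of Benadè et al. [2], our last statement describes a benefit. To the extent that known groups predict hidden ones, only the prediction residuals are subject to the noise of uniform sampling.

**COROLLARY 4.7.** *Let $\mathcal A$ be the lottery of Theorem 4.5, with slack $b$, and let $\mathcal M$ be any family of hidden groups. For each $M\in\mathcal M$, let $g_M=\sum_j u_{M,j}\mathbf 1_{F_j}$ with $\sum_j|u_{M,j}|\le\Lambda$. Then*
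$$\mathbb E\max_{M\in\mathcal M}|D_{\mathcal A}(M)|\le(1+\varepsilon)\,\mathbb E\max_{M\in\mathcal M}|\langle\mathbf 1_M-g_M,D_{\mathcal U}\rangle|+\Lambda b.$$

PROOF. We always have $|\langle g_M,D_{\mathcal A}\rangle|\le\Lambda b$. Apply safety to $f(v)=\max_M|\langle\mathbf 1_M-g_M,v\rangle|$. □

The lottery depends on neither $\mathcal M$ nor the predictions $g_M$.

## 5 GENERAL LOTTERIES

Could a different lottery be equally safe with much tighter quotas? In the worst case, it could save only logarithmic factors.

Let $A$ be a nonzero $0/1$ matrix with $m$ rows, whose columns describe possible patterns of membership in $m$ groups. A population has *patterns from $A$* if the membership vector of each agent is a column of $A$ or is zero. The *determinant lower bound* [15] is
$$\Delta(A):=\max_T\max_G|\det G|^{1/T},$$
where $G$ ranges over the $T\times T$ submatrices of $A$.

**THEOREM 5.1.** *Let $0<\varepsilon\le2^{-19}$ and $k\ge m/\varepsilon^2$. For every sufficiently large multiple $n$ of $k$, there is a population of size $n$ with patterns from $A$ on which every $(1+\varepsilon)$-safe lottery needs slack at least $2^{-19}\Delta(A)/\varepsilon$ for the $m$ groups.*

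PROOF. Let $G$ be a $T\times T$ submatrix attaining $\Delta:=\Delta(A)$. Set
$$q:=\lceil2^{-22}/\varepsilon^2\rceil,\qquad\tau:=2^{-19}/\varepsilon.$$
Then $\tau\ge\max\{1,4\varepsilon q\}$, $\sqrt q\ge256\tau$, and $Tq\le k/2$.

For each of the $T$ columns of $A$ used in $G$, create $qn/k$ agents with that pattern. Call the set of these agents $P$, and give all other agents the zero pattern. For a panel $S$, let $x(S)\in\mathbb Z^T$ list the numbers of seats held by the $T$ patterns, each minus $q$. If $\mathcal A$ is $(1+\varepsilon)$-safe with slack $b$, every panel $S$ in its support satisfies
$$x(S)\in K:=\{x\in\mathbb R^T:\|Gx\|_\infty\le b\}.$$

*The uniform panel is often close to $K$.* For $S$ in the support of $\mathcal A$, consider the affine function
$$H_S(u):=\sum_{y\in P\cap S}(1-u_y)+\sum_{y\in P\setminus S}u_y.$$
The function $H:=\min_SH_S$ is concave. We have $H_S(\mathbf 1_S)=0$ and $H_S(p\mathbf 1)\le|S\cap P|+Tq$. Since $\mathbb E|\mathcal A\cap P|=Tq$, safety gives
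$$\mathbb EH(\mathbf 1_{\mathcal U})\le\mathbb EH\Big(\frac{\mathbf 1_{\mathcal A}+\varepsilon p\mathbf 1}{1+\varepsilon}\Big)\le2\varepsilon Tq.$$
The value $H_S(\mathbf 1_{\mathcal U})$ counts the agents of $P$ on which $S$ and $\mathcal U$ disagree, so it is at least $\|x(\mathcal U)-x(S)\|_1$. By Markov's inequality, $x(\mathcal U)$ lies within $\ell_1$ distance $\tau T$ of $K$ with probability at least $1/2$.

*Few integer points are this close.* Each such point lies in $K+\tau z+[0,\tau]^T$ for some $z\in\mathbb Z^T$ with $\|z\|_1\le2T$. There are at most $2^T\binom{3T}{T}\le16^T$ choices of $z$. Since $\tau\ge1$, each of these sets contains at most $\mathrm{vol}(K+[0,2\tau]^T)$ integer points.

The image of $K+[0,2\tau]^T$ under $G$ is the zonotope $[-b,b]^T+G[0,2\tau]^T$. Its volume is the sum of the absolute determinants of all sets of $T$ generators. Every $j\times j$ minor of $G$ has absolute value at most $\Delta^j$, so
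$$\mathrm{vol}(K+[0,2\tau]^T)\le\Delta^{-T}\sum_{j=0}^T\binom Tj^2(2b)^{T-j}(2\tau\Delta)^j\le\big(4(b/\Delta+\tau)\big)^T.$$
In total, at most $\big(64(b/\Delta+\tau)\big)^T$ integer points are within distance $\tau T$ of $K$.

*No single point is likely.* As $n\to\infty$, the seat counts under $\mathcal U$ converge to a multinomial distribution. This is the distribution of independent Poisson variables with means $q,\dots,q,k-Tq$, conditioned on summing to $k$. By Stirling's formula, a Poisson variable with integer mean $u\ge1$ has its largest atom at $u$, of size between $1/(e\sqrt u)$ and $1/\sqrt{2\pi u}$. Every multinomial atom is therefore at most
$$(2\pi q)^{-T/2}\cdot\frac{e\sqrt k}{\sqrt{\pi k}}<q^{-T/2}.$$
There are finitely many atoms, so for large $n$, every atom of $x(\mathcal U)$ is at most $q^{-T/2}$.

Combining the three steps gives $\frac12\le\big(64(b/\Delta+\tau)/\sqrt q\big)^T$. Hence $b/\Delta+\tau\ge\sqrt q/128\ge2\tau$, that is, $b\ge\tau\Delta$. □

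Matoušek, Nikolov, and Talwar [16, Theorem 3.1] prove that $\Delta(A)\le\gamma_2(A)\le O(\log 2m)\,\Delta(A)$. Any population with patterns from $A$ has $\gamma(\mathcal F)\le\gamma_2(A)$. In the range of Theorem 5.1, the upper bound of Theorem 4.5 is therefore tight up to a factor of $O(\log 2m\cdot\log(km/\varepsilon))$, for every matrix $A$. For stratifications, the gap is a single logarithm.

*Example 5.2.* Given $d$, let $T+1$ be the largest power of two that is at most $d+1$. A Hadamard matrix of order $T+1$ yields a $T\times T$ zero-one matrix $A$ with $|\det A|=(T+1)^{(T+1)/2}/2^T$. Thus $\Delta(A)\ge\sqrt{T+1}/2\ge\sqrt{d/8}$.

Each row of $A$ defines a partition into two strata, the members of the group and everyone else. For $\varepsilon\le2^{-19}$ and $k\ge d/\varepsilon^2$, Theorem 5.1 gives populations on which at most $d$ stratifications require slack $\Omega(\sqrt d/\varepsilon)$. This matches Corollary 4.6 up to the factor $\log k$.

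## 6 DISCUSSION

An organizer who accepts some slack can enforce overlapping quotas without first deciding how misrepresentation will be measured. Several questions remain.

*Removing the logarithm.* Is slack $O(\sqrt d/\varepsilon)$ always enough? Our logarithm comes from making unrecorded swaps and large ledgers unlikely throughout the whole draw. The methods behind the Komlós theorem [6, 10] avoid such losses, but we do not know how to make them produce a factor close to one against the uniform panel.

*Panels of realistic size.* Our constants are large, and the slack bound says nothing for a panel of a hundred. Equation (3), however, holds for any $\sigma\ge\sqrt8/\eta$. One can therefore run shadow sampling with a much smaller ledger, keep its convex-order guarantee, and measure the resulting balance empirically.

*Volunteer pools.* Proposition 4.4 extends to unequal rational probabilities within blocks, by splitting agents into equally likely copies. Pools of volunteers are also small, so the rounding term in Theorem 4.5 may matter there. Can it be removed for all $n$ and $k$?

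## A RUNNING TIME

Assume that the vectors in Eq. (1) are given, and that arithmetic, elementary functions, and uniform and Gaussian draws are exact and have unit cost. Projecting onto the span of the $a_j$, we may take the dimension to be at most $m$.

The blocks in the proof of Theorem 4.5 have at most two sizes, so $L=O(n^2/\varepsilon)$. Step 4 can be implemented by bipartite dependent rounding [8], which runs in polynomial time, preserves the expectation of each entry, and preserves integer row and column sums exactly. One run of shadow sampling therefore takes time polynomial in $n$, $m$, and $1/\varepsilon$. So does checking whether its output is bad.

To implement Proposition 4.4 without knowing $\delta$, first obtain $X'$ by repeating runs until one is not bad. This takes at most two runs in expectation.

Next, flip a coin with bias $k\delta$. Huber's Bernoulli factory [13] produces such a flip exactly, using $O(k)$ expected flips of a coin with unknown bias $\delta$, provided that $k\delta\le1/2$. Each independent run supplies one flip of the latter coin.

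On tails, return $X'$. On heads, repeat fresh runs until one is bad, choose a seat $t$ uniformly, and give seat $t$ of $X'$ to its holder in the bad run. This selects the pair $(t,y)$ with probability $k\delta\cdot\frac1k\cdot\frac{g_t(y)}{\delta}=g_t(y)$, as required. The last stage takes $1/\delta$ runs in expectation, but it is reached only with probability $k\delta$. In total, the expected number of runs is $O(k)$.
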